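\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\TX}{\mathsf{TX}}
\newcommand{\Sell}{\mathtt{Sell}}
\newcommand{\AP}{\mathtt{AP}}

\title{A Short Proof of the MEV Dichotomy\\ under the Greedy Sequencing Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy sequencing rule of Ferreira and Parkes limits how a miner may order trades on a two-token constant function market maker. For a pool that starts at the external market price, and with exact arithmetic, Li, Zhang, Li, Chen, Chen and Deng proved a dichotomy. The miner's optimal strategy can be found in polynomial time if there is no trading fee, and is NP-hard to find for every fixed positive fee.

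We give a simpler proof in the same model. We cut the trajectory of the pool at its visits to the starting price. In each resulting excursion the miner earns at most what can be earned by back-running the transaction that opened it. This observation replaces the arbitrage lemma, the potential function and the induction of the original proof. For a positive fee it also identifies all strategies that meet the upper bound, so that both NP-hardness and membership in NP take only a few more lines.
\end{abstract}

\section{Introduction}
On a decentralized exchange, the price of a trade depends on the trades executed before it. The miner who assembles a block can therefore earn money by choosing, ordering and inserting transactions. Such earnings are called Maximal Extractable Value (MEV)~\cite{daian}. To curb them, Ferreira and Parkes~\cite{fp} proposed the \emph{greedy sequencing rule}: as long as trades in both directions remain, the next trade must push the price toward its value at the start of the block.

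Li, Zhang, Li, Chen, Chen and Deng~\cite{source} asked how a miner can earn the most while obeying this rule. Tokens are valued at fixed external prices, and the pool starts at the corresponding exchange rate. They showed that the profit is at most $M$, the sum over users of the profit from back-running that user alone. Their main result is a dichotomy in the trading fee $f$. If $f=0$, a polynomial time algorithm attains $M$. For every constant $f\in(0,1)$, deciding whether $M$ is attainable is NP-complete, and computing an optimal strategy is NP-hard.

\subsection{Our Contributions}
We reprove the whole dichotomy (Theorems~\ref{thm:easy}--\ref{thm:search}, numbered as in~\cite{source}). The assumptions are the original ones: a decreasing marginal exchange rate, a start at the external price, and exact arithmetic on real amounts. As in~\cite{source}, the hard instances use a constant product pool and involve the number $\sqrt{1-f}$.

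The original argument has three stages. It first solves the arbitrage problem for a block without users. It then proves the bound $M$ by discarding a tail of the block, defining a three-piece potential function, and running an induction with two cases for a user's transaction and three for a miner's. Finally, it goes back through the induction to see when the bound is tight on the hard instances.

We replace all three stages by Lemma~\ref{lem:main}. Under the greedy rule, an excursion that leaves the starting price and comes back must go out in a \emph{single} move. If the miner makes that move, it costs at least as much as the way back can earn. If a user makes it, the way back earns at most that user's term in $M$. The only estimate needed is the pointwise inequality~\eqref{eq:rates}.

For $f>0$, the equality case says that $M$ is attained precisely by the strategies that execute each profitable user transaction at the starting price, back-run it, and contain no other trade by the miner. This turns the reduction into a direct check. It also supplies an NP certificate of bounded length, a point left implicit in~\cite{source}.

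The model, the bound $M$, Algorithm~\ref{alg} and the gadget with two large trades are all due to~\cite{source}, where the form of the optimal strategies on that gadget is also identified. What is new is the proof of the bound and its equality case for all instances. The only outside result used in proving the dichotomy is the NP-completeness of Subset Sum.

\subsection{Related Work}
\subsubsection{Sequencing Rules}
Ferreira and Parkes~\cite{fp} already observed two effects of their rule: a miner who attempts a sandwich must undo the front-run before the victim trades, and a one-directional tail of the block is of no use to the miner. Our lemma can be read as a quantitative form of these observations. Cutting a path into excursions is a standard device in the study of random walks. McLaughlin \textit{et al.}~\cite{clvr} study a different ordering rule for automated market makers.

\subsubsection{Upper Bounds on MEV}
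Bartoletti, Chiang and Lluch-Lafuente~\cite{bcl} find optimal strategies for constant product pools when no sequencing rule is imposed. Zhang, Yang and Zhang~\cite{redi} treat general fee-free curves in that setting with a potential function. Bartoletti, Marchesin and Zunino~\cite{lean} formalize a general potential-style method for bounding MEV in Lean. We know of no proof of the dichotomy for the greedy rule other than the original one.

\section{Preliminaries}
\subsection{Constant Function Market Makers}
A pool holds reserves $(x,y)$ of tokens $\calX$ and $\calY$ on a curve $y=F_y(x)$. The function $F_y$ is strictly decreasing and differentiable, with inverse $F_x$, and the \emph{marginal exchange rate} $r(x)\coloneqq -F_y'(x)$ is non-increasing. These are the two axioms of~\cite{source}. We refer to a state by its \emph{position} $x$.

\subsection{Execution of Transactions}
Let $f\in[0,1)$ be the fee, and put $\gamma\coloneqq1-f$. For $q>0$, the transaction $\Sell(\calX,q)$ costs its sender $q$ units of $\calX$, increases $x$ by $\gamma q$, and pays out the resulting decrease in $y$. The transaction $\Sell(\calY,q)$ is symmetric: it increases $y$ by $\gamma q$, and so lowers $x$. A block executed from the initial state $(x_0,y_0)$ thus traces a walk $x_0,x_1,\dots,x_k$ on the line.

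\subsection{Sequencing Rules}
In terms of this walk, the rule reads as follows.

\begin{definition}[Greedy sequencing rule, \cite{fp}]
If a $\Sell(\calX,\cdot)$ transaction starts above $x_0$, or a $\Sell(\calY,\cdot)$ transaction starts below $x_0$, then all later transactions in the block must be of that same type.
\end{definition}

\section{Miner's Strategy Space}
The tokens have fixed external prices $p_x,p_y>0$. Throughout, as in Section~4 of~\cite{source}, the initial state satisfies $r(x_0)=p_x/p_y$.

\begin{definition}[Strategy, \cite{source}]
Given users' transactions $\TX^1,\dots,\TX^n$, a \emph{strategy} is a finite sequence that obeys the greedy sequencing rule and consists of a subset of these transactions and any number of the miner's own. Its \emph{profit} $U$ is the value of the tokens the miner receives minus the value of the tokens the miner pays.
\end{definition}

\subsection{Arbitrage-Free Interval}
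Let $L_x\le x_0\le R_x$ be the positions with
\[
r(L_x)=\frac{p_x}{\gamma p_y}\qquad\text{and}\qquad r(R_x)=\frac{\gamma p_x}{p_y}.
\]
As in~\cite{source}, they are taken to exist and to be unique. Both equal $x_0$ if $f=0$, and neither does if $f>0$.

For $a<b$ we have $F_y(a)-F_y(b)=\int_a^b r$. So the miner earns $\int_a^b(p_yr-p_x/\gamma)$ by moving the pool from $a$ up to $b$, and $\int_a^b(p_x-p_yr/\gamma)$ by moving it from $b$ down to $a$. Let $h(z)$ be the higher and $\ell(z)$ the lower of the two numbers $p_x$ and $p_yr(z)$. Then $h=p_x$ above $x_0$ and $h=p_yr$ below $x_0$. Hence, on either side of $x_0$, a move by the miner across an interval
\begin{itemize}
\item earns the integral of $g\coloneqq h-\ell/\gamma$ if it is \emph{inward} (toward $x_0$);
\item costs the integral of $c\coloneqq h/\gamma-\ell$ if it is \emph{outward} (away from $x_0$).
\end{itemize}
By the choice of $L_x$ and $R_x$, the function $g$ is positive outside $[L_x,R_x]$ and negative in its interior. Writing $g^+=\max\{g,0\}$, we have
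\begin{equation}\label{eq:rates}
0\le g^+\le h-\ell\le c,\qquad\text{and the last inequality is strict if }f>0.
\end{equation}

\section{Strategies under Greedy Sequencing Rule}
Amounts in this model are real numbers. Running time therefore counts exact arithmetic operations, comparisons and evaluations of $F_x$ and $F_y$, with $L_x$ and $R_x$ given along with the pool. These conventions are implicit in~\cite{source}. Remark~\ref{rem:bits} covers bit complexity.

\subsection{Upper Bounds of Optimal Profits}
Let $e_j$ be the position reached when $\TX^j$ is executed at $x_0$, and let $I_j$ be the closed interval between $x_0$ and $e_j$.

\begin{definition}[Arbitragable profit]
Call $\TX^j$ \emph{small} if $e_j\in[L_x,R_x]$ and \emph{large} otherwise. The \emph{back-run} of a large $\TX^j$ is the miner's trade from $e_j$ to the nearest point of $[L_x,R_x]$. Put
\[
\AP_j\coloneqq\int_{I_j}g^+\qquad\text{and}\qquad M\coloneqq\sum_{j=1}^n\AP_j .
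\]
\end{definition}

Thus $\AP_j$ is zero for a small transaction, and is the positive profit of the back-run for a large one. This is the arbitragable profit of~\cite[Definition~4]{source}.

Call a strategy \emph{canonical} if every large transaction is executed at $x_0$ and followed immediately by its back-run (possibly in consecutive pieces), and the miner makes no other trade. A canonical strategy has profit $M$.

\begin{lemma}\label{lem:main}
Suppose $r(x_0)=p_x/p_y$. Every strategy has profit $U\le M$. If $f>0$, then $U=M$ only for canonical strategies.
\end{lemma}

\begin{proof}
Cut the walk whenever it is at $x_0$, splitting in two any transaction that passes over $x_0$. Call the resulting sections \emph{excursions}. The first move of an excursion runs outward from $x_0$ across an interval $I$. We say that the transaction making this move \emph{opens} the excursion. No transaction opens two.

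Any further outward move in the excursion is a transaction that starts away from $x_0$, so by the greedy rule no inward move can follow it. The inward moves therefore come directly after the first move, and cover non-overlapping parts of $I$. Let $E\subseteq I$ be the union of the parts covered by the miner. The miner earns $\int_E g$ from these moves, and outward moves never earn anything.

If the miner opens the excursion, then by~\eqref{eq:rates} the profit in it is at most
\begin{equation}\label{eq:miner}
\int_E g-\int_I c\;\le\;\int_I(g^+-c)\;\le\;0 .
\end{equation}
If $\TX^j$ opens it, then the first move is what remains of $\TX^j$ on reaching $x_0$. So $I\subseteq I_j$, with equality only if $\TX^j$ started at $x_0$, and the profit in the excursion is at most
\begin{equation}\label{eq:user}
\int_E g\;\le\;\int_{I_j}g^+\;=\;\AP_j .
\end{equation}
Summing over the excursions gives $U\le M$.

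Now let $f>0$ and $U=M$, so that every bound above is tight. Since $c>g^+\ge0$, the miner neither opens an excursion nor makes any other outward move. Each large transaction has $\AP_j>0$ and so must open an excursion. By the sign of $g$, equality in~\eqref{eq:user} means that $E=I_j\setminus[L_x,R_x]$ up to endpoints. If $\TX^j$ is small, the miner therefore does not trade in its excursion. If $\TX^j$ is large, then $E\subseteq I$ forces $I=I_j$, so $\TX^j$ started at $x_0$, and the miner's moves in its excursion are exactly its back-run. The strategy is canonical.
\end{proof}

\subsection{Polynomial Time Algorithm When \texorpdfstring{$f=0$}{f=0}}
Without a fee, every transaction is large and every back-run ends at $x_0$.

\begin{algorithm}[ht]
\caption{The strategy of~\cite{source} for $f=0$}\label{alg}
\For{each user's transaction $\TX^j$, in any order}{
Execute $\TX^j$.

Execute its back-run: $\Sell(\calY,\,y_0-F_y(e_j))$ if $e_j>x_0$, and $\Sell(\calX,\,x_0-e_j)$ otherwise.
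}
\end{algorithm}

\begin{theorem}\label{thm:easy}
If $f=0$ and $r(x_0)=p_x/p_y$, then Algorithm~\ref{alg} computes an optimal strategy with $O(n)$ operations, and its profit is $M$.
\end{theorem}

\begin{proof}
Each user's transaction starts at $x_0$ and each back-run moves inward, so the greedy rule is obeyed. The strategy is canonical and thus earns $M$, which is optimal by Lemma~\ref{lem:main}. Each iteration takes $O(1)$ operations.
\end{proof}

Because every user trades at $x_0$, we also recover Corollaries~1 and~2 of~\cite{source}.

\begin{corollary}
In the setting of Theorem~\ref{thm:easy}, Algorithm~\ref{alg} includes every user, and each receives exactly what they would receive alone in the block.
\end{corollary}

\subsection{NP-hardness When \texorpdfstring{$f>0$}{f>0}}
With a fee, a back-run stops short of $x_0$. In a canonical strategy, small transactions must close this gap exactly before the next large one is executed.

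\begin{theorem}\label{thm:decision}
Fix $f\in(0,1)$. Given a pool with $r(x_0)=p_x/p_y$ and users' transactions with exact real amounts, deciding whether some strategy has profit $M$ is NP-complete. Hardness holds already for the pool $xy=1$ with $x_0=p_x=p_y=1$ and amounts in $\mathbb{Q}(\sqrt{1-f})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, the question is whether a canonical strategy exists.

For membership, note that merging the pieces of a back-run preserves the greedy rule. So the ordered list of the users' transactions that are executed is a certificate. The verifier inserts the back-runs, simulates these at most $2n$ trades, and checks that the rule is obeyed and that every large transaction is executed at $x_0$.

For hardness we use Subset Sum, which is NP-complete~\cite{gj}: given positive integers $a_1,\dots,a_n\le t$, is there a subset with sum $t$? Put $\beta=\sqrt\gamma$. The stated pool has $r(x)=1/x^2$, so $L_x=\beta$ and $R_x=1/\beta$. Take
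\[
\TX^i=\Sell\Bigl(\calX,\ \frac{(1-\beta)\,a_i}{\gamma\, t}\Bigr)\quad(1\le i\le n),
\qquad
\TX^{n+1}=\TX^{n+2}=\Sell(\calY,\gamma^{-2}).
\]
For $i\le n$, the transaction $\TX^i$ raises the position by $(1-\beta)a_i/t$ wherever it is executed. It is small, as $1<e_i\le2-\beta\le1/\beta$. The last two transactions are large, as they take $x_0$ to $1/(1+1/\gamma)<\gamma<\beta$.

In a canonical strategy, the first back-run ends at $\beta$, the second large transaction starts at $1$, and only small transactions lie between them. Their numbers $a_i$ therefore sum to $t$.

Conversely, suppose $\sum_{i\in S}a_i=t$. Execute $\TX^{n+1}$ and its back-run, then the $\TX^i$ with $i\in S$, then $\TX^{n+2}$ and its back-run. Both large transactions start at $x_0$ and all other trades move inward, so this is a canonical strategy.
\end{proof}

\begin{theorem}\label{thm:search}
Fix $f\in(0,1)$. Computing an optimal strategy is NP-hard, already for the pool $xy=1$ with $x_0=p_x=p_y=1$ and amounts in $\mathbb{Q}(\sqrt{1-f})$.
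\end{theorem}

\begin{proof}
If the Subset Sum instance above has a solution, then the optimum is $M$ and every optimal strategy is canonical. So to decide the instance, it suffices to check whether the computed strategy places a solution between the two large transactions.
\end{proof}

\begin{remark}\label{rem:bits}
For rational $f$ and constant product pools $xy=C$, the three theorems also hold on a Turing machine, with each input written as $u+v\beta$ for rational $u$ and $v$. Here $L_x=\beta x_0$ and $R_x=x_0/\beta$, and transactions act by the fractional linear maps $x\mapsto x+\gamma q$ and $x\mapsto Cx/(C+\gamma qx)$. Simulating a block thus amounts to multiplying $O(n)$ matrices of size $2\times2$ over $\mathbb{Q}(\beta)$ and comparing elements of that field, which takes polynomially many bit operations.
\end{remark}

\section{Discussion and Open Problems}

\noindent\textbf{Small Numbers.} The hardness does not depend on the integers $a_i$ being large. The 3-Partition problem asks whether $3m$ integers in $(t/4,t/2)$ with total $mt$ can be divided into $m$ groups of sum $t$, and it is NP-complete even in unary~\cite{gj}. Run the reduction above with $m+1$ copies of the large transaction. There are now $m$ gaps to close, so a canonical strategy exists exactly when the groups do. We do not address the question in~\cite{source} of how well the optimum can be approximated.

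\vspace{1.5mm}
\noindent\textbf{Rational Inputs.} Both our reduction and the original one use the number $\beta=\sqrt{1-f}$, and Lemma~\ref{lem:main} explains why. Consider a constant product pool for which $f$ and all inputs are rational but $\beta$ is not, as happens for $f=0.3\%$. A back-run ends at an irrational position. By the formulas in Remark~\ref{rem:bits}, users' transactions keep the position irrational, so they cannot return it to $x_0$. Hence $M$ is attainable exactly when there is at most one large transaction, and the decision problem becomes easy. We leave open the complexity of computing an optimal strategy on such inputs.

\end{document}
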